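# How Much of the Value Function Does a Bisimulation Metric Determine?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a value function can be represented by linear features computed from the bisimulation metric alone. Measured as a fraction of the value range, the worst-case root-mean-square error has a sharp threshold. It is 0 for deterministic Markov chains, **1/6** for Markov chains, and **1/3** for Markov Decision Processes. A basis of $k$ spectral features comes within $k^{-1/2}$ of the threshold, whatever the number of states and the discount factor. No feature construction based on the metric has a smaller threshold, because processes with very different values can have exactly the same metric. For Markov chains, the number of features needed to reach any fixed error below 1/6 is a tower of exponentials whose height is proportional to the effective horizon.

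## Introduction

Linear value function approximation in a Markov Decision Process (MDP) succeeds only if the value function lies near the span of the features. Comanici and Precup (2011) proposed to obtain such features from the bisimulation metric, by turning distances into similarities and extracting eigenvectors. Their bisimulation features depend on the rewards and transitions only through the matrix of distances. This raises a question that does not appear to have been studied: how much of the value function survives in that matrix?

Existing guarantees come in two kinds. The first uses the fact that the value function is Lipschitz in the metric (Ferns, Panangaden, and Precup 2004). This gives error bounds for aggregation, for overlapping features (Comanici and Precup 2011), and for on-policy and learned metrics (Castro 2020; Kemertas and Aumentado-Armstrong 2021). These bounds are useful when the states fall into a few small clusters, and they do not analyze eigenvectors.

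The second kind concerns other matrices. Eigenvectors of the transition graph (Mahadevan 2005) have guarantees that depend on the spectrum of the particular chain (Petrik 2007; Giorgi et al. 2026). Castro et al. (2023) obtain a positive definite behavioural kernel by replacing optimal couplings with independent ones, which changes the metric.

In this paper we determine what can be achieved from the metric itself. With values scaled to $[0,1]$, the errors of $k$ features, in the worst case over processes and discount factors, are as follows.

| Class | Spectral features achieve | No metric-based rule beats | The Lipschitz property alone cannot certify less than |
|---|---|---|---|
| Deterministic chains | $1/(2\sqrt k)$ | $0$ | $1/4$ |
| Markov chains | $1/6+2/(3\sqrt k)$ | $1/6$ | $1/4$ |
| MDPs | $1/3+1/(2\sqrt k)$ | $1/3$ | $1/2$ |

The metric therefore says more about values than the Lipschitz property does, and in the worst case eigenvectors extract all of it.

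After fixing notation, we prove the spectral guarantees. We then build MDPs that share a metric, and finally Markov chains that do, which takes most of the work.

## Background

An MDP has finite sets $S$ of states and $A$ of actions, transition laws $P^a_s$, rewards $R^a_s\in[0,1]$ and a discount $\gamma\in(0,1)$. We work with the scaled optimal value $v=(1-\gamma)V^*\in[0,1]^S$. A *Markov chain* is an MDP with one action, such as the one obtained by fixing a policy. We use the inner product $\langle f,g\rangle=|S|^{-1}\sum_s f(s)g(s)$ and its norm.

### Bisimulation metrics

The Kantorovich distance $T_K(d)(p,q)$ is the least expected value of $d$ over couplings of $p$ and $q$. By duality, it is a seminorm of $p-q$. Ferns, Panangaden, and Precup (2004) define the bisimulation pseudometric $M$ as the unique solution of

$$M(s,t)=\max_a\big[(1-\gamma)|R_s^a-R_t^a|+\gamma\,T_K(M)(P_s^a,P_t^a)\big],\tag{1}$$

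and prove that $|v(s)-v(t)|\le M(s,t)\le1$.

A *rule* assigns to each matrix $M$ a subspace of $\mathbb R^S$ of dimension at most $k$. It may depend on $\gamma$ and use unlimited computation. Its error is the distance from $v$ to that subspace. We write $e_k^{\rm chain}(\gamma)$ and $e_k^{\rm MDP}(\gamma)$ for the infimum over rules of the worst-case error in each class.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$, and let $\log^*k$ be the least $j$ with $\mathrm{tow}(j)\ge k$.

## Eigenfunctions of the bisimulation similarity

Define the similarity $W(s,t)=1-2M(s,t)$, acting by $(Wf)(s)=|S|^{-1}\sum_tW(s,t)f(t)$.

> **Algorithm 1.** Given $M$ and $k$, return the constant function and the $k-1$ eigenvectors of $W$ whose eigenvalues are largest in absolute value.

This simplifies the method of Comanici and Precup (2011), which uses an exponential similarity and a normalized Laplacian.

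For signed measures, write $W[\mu,\nu]=\sum_{s,t}\mu(s)\nu(t)W(s,t)$, and likewise for $M$. The form $W[\mu-\nu,\mu-\nu]$ is twice the energy distance (see Sejdinovic et al. 2013), which for a general metric can be negative. Our first result shows that a large gap in value is nevertheless visible in $W$.

**Lemma 1:** Let $\mu,\nu$ be distributions on $S$, and let $g=\mu(v)-\nu(v)$.

(a) In a deterministic chain, $W$ is positive semidefinite and $W[\mu-\nu,\mu-\nu]\ge4g^2$.

(b) In a Markov chain, $W[\mu-\nu,\mu-\nu]\ge(9g^2-1)/2$.

(c) In an MDP, $W[\nu,\nu]-W[\nu,\mu]\ge6g-4$.

**Proof:** Let $T$ and $U$ be independent of each other and of all paths, with $\Pr(T=t)=(1-\gamma)\gamma^t$ and $U$ uniform on $[0,1]$. For a path $X$ of a chain, put $\xi_X=\operatorname{sign}(R_{X_T}-U)$. Then

$$E\xi_X=2Ev(X_0)-1,\qquad E\xi_X\xi_Y=1-2E|R_{X_T}-R_{Y_T}|.$$

(a) Each state $s$ has a single path, and $W(s,t)=E\xi_s\xi_t$. So $W$ is a Gram matrix, and Jensen's inequality gives the bound.

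(b) For each pair of states, fix an optimal coupling in (1). Draw a path $X$ with $X_0\sim\mu$, and draw $Y_0\sim\nu$ independently. Draw $Y_{t+1}$ from the coupling for $(X_t,Y_t)$, conditioned on its first coordinate being $X_{t+1}$. Let $Z$ be a conditionally independent copy of $Y$ given $X$.

At each step, given the past of all three paths, $(X,Y)$ moves by an optimal coupling and $(Y,Z)$ moves by some coupling. Iterating (1) gives

$$E\xi_X\xi_Y=W[\mu,\nu],\qquad E\xi_Y\xi_Z\le W[\nu,\nu].$$

Let $\eta=E[\xi_Y\mid X,T,U]$, $a=E\xi_X$ and $b=E\xi_Y$. Conditional independence gives $E\xi_Y\xi_Z=E\eta^2$, so

$$W[\nu,\nu]-W[\mu,\nu]\ge E[\eta^2-\xi_X\eta]=E(\eta-\xi_X/2)^2-\tfrac14\ge(b-a/2)^2-\tfrac14 .$$

Add the same inequality with $\mu$ and $\nu$ exchanged. The claim follows from $(b-a/2)^2+(a-b/2)^2\ge\frac98(a-b)^2$ and $a-b=2g$.

(c) The operator in (1) preserves the inequality $M(s,t)\le v(s)+v(t)$, because $|R_s^a-R_t^a|\le R_s^a+R_t^a$ and $v$ satisfies the Bellman equation. So the fixed point satisfies it, and $M[\nu,\nu]\le2\nu(v)\le2(1-g)$. The Lipschitz property gives $M[\nu,\mu]\ge g$. Subtracting and doubling proves (c). □

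**Theorem 1:** For every $\gamma$ and $k$, the error of Algorithm 1 is at most

- $\frac1{2\sqrt k}$ in a deterministic chain,
- $\frac16+\frac2{3\sqrt k}$ in a Markov chain,
- $\frac13+\frac1{2\sqrt k}$ in an MDP.

**Proof:** Let $u$ be the residual of $v$ after projection, and assume $u\ne0$. Let $\lambda$ be the $k$th largest absolute eigenvalue of $W$, so that $\|Wu\|\le\lambda\|u\|$. Since $|W(s,t)|\le1$, the squared eigenvalues sum to at most 1. Hence $\lambda\le k^{-1/2}$.

As $u\perp\mathbf1$, its positive and negative parts $u_+,u_-$ have the same mean $\beta$. Normalize them to distributions $\mu,\nu$, and let $g=\mu(v)-\nu(v)\le1$. Then

$$\beta\le\|u\|/2,\qquad \beta g=\langle u,v\rangle=\|u\|^2,\qquad \beta^2W[\mu-\nu,\mu-\nu]=\langle u,Wu\rangle\le\lambda\|u\|^2 .$$

In a deterministic chain, Lemma 1(a) gives $4\|u\|^2\le\lambda$. Here $W$ is positive semidefinite with trace 1, so $\lambda\le1/k$.

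In a Markov chain, Lemma 1(b) gives $9\|u\|^4-\|u\|^2/4\le2\lambda\|u\|^2$. Thus $\|u\|^2\le\frac1{36}+\frac{2\lambda}9\le(\frac16+\frac{2\lambda}3)^2$.

In an MDP, Lemma 1(c) gives $\beta^2(6g-4)\le-\langle u_-,Wu\rangle\le\lambda\|u\|^2\le\lambda\beta$. Dividing by $\beta$ yields $6\|u\|^2-2\|u\|\le\lambda$, so $\|u\|\le\frac13+\frac\lambda2$. □

The proof works for any weighting of the states, if $W$ acts with the same weights. It also tolerates low precision. If the algorithm receives a symmetric $[0,1]$-valued matrix within $\delta$ of $M$ entrywise, then $\|Wu\|\le(k^{-1/2}+2\delta)\|u\|$. The last two bounds then grow by at most $4\delta/3$.

## MDPs that share a metric

All our lower bounds hide independent signs in the value function.

**Lemma 2:** Let $S_1,\dots,S_N$ be disjoint sets of equal size that together contain a fraction $p$ of the states. For $\sigma\in\{\pm1\}^N$, let $v_\sigma=v_0+\eta\sum_i\sigma_i\mathbf1_{S_i}$. Every subspace of dimension at most $k\le N$ is at distance at least $\eta\sqrt{p(1-k/N)}$ from some $v_\sigma$.

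**Proof:** Let $\Pi$ project onto the orthogonal complement of the subspace. For uniform $\sigma$,

$$E\|\Pi v_\sigma\|^2\ge\eta^2\sum_i\|\Pi\mathbf1_{S_i}\|^2\ge\eta^2\frac pN(N-k),$$

since the indicators are orthogonal with squared norm $p/N$. □

This explains the last column of the table. Deterministic chains that repeat the rows of a 0/1 Hadamard matrix as rewards give arbitrarily many states at mutual distance tending to 1/2 as $\gamma\to1$. Duplicating these states makes $p$ close to 1, and every sign pattern of amplitude just below 1/4 is Lipschitz. In an MDP, absorbing states that are each rewarded by a different action are at mutual distance 1, which allows amplitude 1/2.

**Theorem 2:** For $\gamma\ge0.99$ and every $k$, $e_k^{\rm MDP}(\gamma)\ge\gamma^{30}/3$.

**Proof:** We build a deterministic MDP for each $\sigma\in\{\pm1\}^N$. Its states behave as follows under an action called *go*.

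- A cycle $o_0\to o_1\to o_2\to o_0$ pays $0,0,1$ respectively.
- Absorbing states $z_+$ and $z_-$ pay $1$ and $1/3$.
- Two corridors of 29 states pay $1/2$ per step and lead to $z_+$ and $z_-$.
- Entry state $i\le N$ pays $1/2$ and leads to the start of the corridor with sign $\sigma_i$.

Number all states in binary. For each digit there is an *exit* action, which pays 0 and sends every state to $o_0$ or $o_1$ according to that digit.

*Values.* From an exit onward, all rewards are 0 or 1, and each 1 directly follows two zeros. So exiting is worth at most 1/3, and *go* is optimal outside the cycle. Entry $i$ has value $\frac12(1-\gamma^{30})+\gamma^{30}(\frac23+\frac{\sigma_i}3)$. No other value depends on $\sigma$.

*Distances.* Here $M(s,t)$ is the maximum, over action sequences, of $(1-\gamma)$ times the discounted sum of absolute reward differences. The non-entry states form a closed set, so their mutual distances do not depend on $\sigma$. Put $D=\gamma M(o_0,o_1)$. Playing *go* forever shows that

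$$D\ge\tfrac23\gamma^3\ge\tfrac23-2(1-\gamma)>\tfrac12 .$$

To bound $M$ from above, split any action sequence into blocks of three steps. The reward differences in a block sum to at most 2 in each of these cases:

- the block contains an exit;
- both paths are in the cycle, or neither is;
- one is in the cycle and the other earns a constant reward.

At most one block is not covered, namely one in which the path outside the cycle leaves its corridor. The first $n$ differences therefore sum to at most $2n/3+2$. Summation by parts gives $M\le\frac23+2(1-\gamma)$.

Now compare an entry with any other state. An immediate exit on a digit where they differ achieves $D$. If the first exit follows $j<30$ uses of *go*, the result is at most $(1-\gamma^j)/2+\gamma^jD\le D$. Any other sequence achieves at most

$$\tfrac23+2(1-\gamma)-\tfrac16(1-\gamma^{30})\le D,$$

because $1-\gamma^{30}\ge24(1-\gamma)$. So the distance is exactly $D$, and $M$ does not depend on $\sigma$. Apply Lemma 2 and let $N\to\infty$. □

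## Markov chains that share a metric

With one action there is no maximum in (1) behind which to hide a sign. We need states of different value that are exactly equidistant from one another and from everything they can reach. We first solve a one-payoff version of this problem, and then run many copies of it in parallel.

### Lotteries

A *lottery of depth 0* is a bit, with distance $\rho(b,b')=|b-b'|$. A lottery of depth $j+1$ is a finitely supported distribution over lotteries of depth $j$, with the Kantorovich distance, again written $\rho$. This is a nested distance in the sense of Pflug and Pichler (2012). A *family* is a finite indexed collection of lotteries of equal depth.

Let $m(x)$ be the expected final bit of $x$, and define $c$ by

$$\rho(x,y)=m(x)+m(y)-2m(x)m(y)-2c(x,y).\tag2$$

Then $c=0$ at depth 0, and substitution gives

$$c(x,y)=\max E\big[(m(x')-m(x))(m(y')-m(y))+c(x',y')\big],\tag3$$

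where the maximum is over couplings of $x'\sim x$ and $y'\sim y$. Thus $c$ is an iterated maximal covariance (compare Beiglböck, Pammer, and Schrott 2025), and $0\le c\le1$. When outcomes are indexed by labels, we may maximize over couplings of the labels.

A lottery can be *delayed*, by replacing $x$ with the point mass at $x$. It can also be *held*, by replacing each final bit with the point mass at that bit. Both operations preserve $m$, $\rho$ and $c$.

Given finitely many families, we can delay and hold them to a common depth so that they make their random moves in disjoint time windows. By (3), $c=0$ between members of different families, since at each level one of the two moves is deterministic. We call this *separating* the families.

The next lemma uses separation to make a prescribed coupling nearly optimal.

**Lemma 3:** Let $(X_u(t))_{0\le t\le q}$ be finitely many $[0,1]$-valued martingales for one filtration on a finite probability space. Suppose that $\mathcal F_0$ is trivial and all increments are at most $\delta$ in absolute value. Write $C(u,u')=\operatorname{Cov}(X_u(q),X_{u'}(q))$. There is a family with $m(x_u)=X_u(0)$ such that, for $u\ne u'$,

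- $c(x_u,x_{u'})\ge C(u,u')$, and
- $c(x_u,x_{u'})\le C(u,u')+2\delta^2$ if $X_uX_{u'}$ is a submartingale.

**Proof:** We use induction on $q$. For $q=0$, take Bernoulli lotteries and separate them from one another.

For $q>0$, build a family $(x_u^\theta)$ conditionally on each atom $\theta$ of $\mathcal F_1$, and separate these families. Let $x_u$ draw $\theta$ and continue as $x_u^\theta$. Write $\Delta_\theta,\Delta'_\theta$ for the first increments of $X_u,X_{u'}$, and $C_\theta$ for their terminal covariance given $\theta$. Then $C(u,u')=E[\Delta_\theta\Delta'_\theta+C_\theta]$, so the diagonal coupling in (3) gives the lower bound.

For the upper bound, it suffices to show that the integrand of (3) at $(\theta,\theta')$ is at most $\Delta_\theta\Delta'_\theta+C_\theta+2\delta^2$. For $\theta'=\theta$, this is the induction hypothesis. Otherwise the integrand is $\Delta_\theta\Delta'_{\theta'}\le\delta^2$. This is enough, because $\Delta_\theta\Delta'_\theta\ge-\delta^2$ and the submartingale property gives $C_\theta\ge0$. □

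Covariances can also be damped along a graph. The device, transport between cosets in a Hamming cube, is borrowed from Khot and Naor (2006). The cosets here are those of the cycle space, as in the homology covers of Arzhantseva, Guentner, and Špakula (2012).

**Lemma 4:** Let $(x_u)$ be a family indexed by the vertices of a finite connected graph, and let $0<\kappa<1$. There is a family $(x'_u)$ with the same means and

$$c(x'_u,x'_{u'})=\kappa^{\operatorname{dist}(u,u')}c(x_u,x_{u'}).$$

**Proof:** Fix a root $o$. Let $\mathcal C_u$ be the collection of edge sets whose boundary modulo 2 is $o+u$. Make a separated copy of the family for each pair of edge sets $I\subseteq J$.

For $F\in\mathcal C_u$, define $y_{u,F}$ as follows. It draws $J$ by including each edge independently with probability $1-\kappa$, and continues as $x_u$ in the copy labelled $(F\cap J,J)$. This draw does not change the mean. The largest probability with which the labels for $F$ and $F'$ can agree is $\Pr(J\cap(F\triangle F')=\emptyset)$. So (3) gives

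$$c(y_{u,F},y_{u',F'})=\kappa^{|F\triangle F'|}c(x_u,x_{u'}).$$

Let $x'_u$ draw $F$ uniformly from $\mathcal C_u$ and continue as $y_{u,F}$. For $F\in\mathcal C_u$ and $F'\in\mathcal C_{u'}$, the set $F\triangle F'$ contains a path from $u$ to $u'$. So its size is at least $\operatorname{dist}(u,u')$. Adding a fixed shortest path modulo 2 is a bijection $\mathcal C_u\to\mathcal C_{u'}$ that attains this size. □

### Equidistant lotteries with different means

Fix a rational $\alpha\in(1/3,1/2)$. Call a lottery *low* if its mean is $\alpha$, and *high* if its mean is $1-\alpha$. The central step is to make lotteries of different types closer to each other than lotteries of the same type.

**Lemma 5:** There are $0<D_0<D_1$, depending only on $\alpha$, with the following property. For every $Q\ge2$, some family of $Q$ low and $Q$ high lotteries has all low–high distances equal to one number $D\le D_0$, and all other distances between distinct members at least $D_1$.

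**Proof:** Put $r=\alpha/(1-\alpha)\in(1/2,1)$. We choose the parameters $n,q,\kappa,\Lambda$ at the end.

*Step 1: a population process.* We use the model of Moran (1958), with $n$ individuals and $\alpha n$ an integer. A *letter* $(i,j)\in[n]^2$ replaces individual $j$ by a child of individual $i$. Fix disjoint sets $I_1,I_2\subset[n]$ of size $\alpha n$. For a word $z$, let $a(z)$ and $b(z)$ be the fractions of the resulting population that descend from $I_1$ and $I_2$.

Exactly $n^2a(1-a)$ letters raise $a$ by $1/n$, and equally many lower it by $1/n$. Under uniform letters, $a$ is therefore a martingale, and $E[a(1-a)]$ shrinks by the factor $1-2/n^2$ at each step. The variance of $a$ after $q$ steps is

$$w=\alpha(1-\alpha)\big(1-(1-2/n^2)^q\big).$$

We need two identities. For a uniform word of length $q$, symmetry among the individuals outside $I_1$ gives $E[b\mid\text{history of }a]=r(1-a)$. Equivalently,

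$$E[b-\alpha\mid\text{history of }a]=-r(a-\alpha).\tag4$$

For a fixed word followed by one uniform letter,

$$E[\Delta b\mid\Delta a]=-\frac b{1-a}\,\Delta a,\tag5$$

with the coefficient read as 0 if $a=1$. Indeed, when $\Delta a\ne0$, the participant not descended from $I_1$ is uniform among such individuals. When $\Delta a=0$, reversing the letter negates $\Delta b$.

*Step 2: random relabellings.* Consider the rooted tree of words of length at most $q$. A *shuffle* is a uniformly random element of the group of automorphisms that preserve $a$ at every node.

The number of children with each increment depends only on $a$. So a shuffle can be generated level by level, using independent uniform increment-preserving bijections between sets of children. It sends a fixed word to a uniform word with the same history of $a$. Its inverse is also a shuffle.

Let $\tau$ apply to every letter an involution of $[n]$ exchanging $I_1$ and $I_2$, so that $a(\tau z)=b(z)$.

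*Step 3: martingales on a finite graph.* Let $G_0$ be a finite cover of $K_{Q,Q}$ with girth greater than $\Lambda$. Such covers exist because free groups are residually finite. Call the two sides low and high. Give each edge $e$ the random automorphism $\pi_e=h_e\tau h'_e$, where all the $h_e,h'_e$ are independent shuffles.

The $\pi_e$ are functions from a finite probability space to a finite group. Under pointwise composition they generate a finite group $\Gamma$. Define a graph on $V(G_0)\times\Gamma$ by joining $(y,g)$ to $(y',\pi_eg)$ for each edge $e=yy'$ with $y$ low. This is a fixed finite graph, although the elements of $\Gamma$ are random variables. Let $G$ be a connected component. It covers $G_0$, and hence $K_{Q,Q}$.

Let $\omega$ be a uniform word of length $q$, independent of the shuffles. Let $\mathcal F_t$ be generated by the prefix $\omega_{\le t}$ and the restrictions of all shuffles to the first $t$ levels. For $u=(y,g)$, put $a_u(t)=a(g\,\omega_{\le t})$, which is $\mathcal F_t$-measurable. Given $\mathcal F_t$ and all the shuffles, the next letter of $g\omega$ is uniform. So $a_u$ is a martingale with increments at most $1/n$.

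*Step 4: covariances along short paths.* Take a shortest path $u_0,\dots,u_\ell$ in $G$ with $\ell\le\Lambda$. Write $u_i=(y_i,g_i)$ and $Z_i=g_i\omega$. By the girth condition, the path projects to distinct edges of $G_0$.

The word $Z_0$ is uniform given the shuffles, so it is independent of them. Hence $Z_i=h\tau h'Z_{i-1}$ for shuffles $h,h'$ that are independent of $Z_0,\dots,Z_{i-1}$. Since $a(Z_i)=b(h'Z_{i-1})$, repeated use of (4) gives

$$\operatorname{Cov}(a_{u_0}(q),a_{u_\ell}(q))=(-r)^\ell w.\tag6$$

The same reasoning applies to a single letter. Given $\mathcal F_t$, the next letter of $Z_0$ is independent of the bijections at the next level, and each edge of the path uses its own bijections. Let $\Delta_i$ be the next increment of $a_{u_i}$. By (5), its mean given $\mathcal F_t$ and the next letters of $Z_0,\dots,Z_{i-1}$ is $-\beta_i\Delta_{i-1}$, where $\beta_i\ge0$ is $\mathcal F_t$-measurable. Therefore

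$$E[\Delta_0\Delta_\ell\mid\mathcal F_t]=(-1)^\ell\beta_1\cdots\beta_\ell\,E[\Delta_0^2\mid\mathcal F_t],\tag7$$

which is nonnegative for even $\ell$.

*Step 5: the lotteries.* Put $X_u=a_u$ at low vertices and $X_u=1-a_u$ at high vertices. Apply Lemma 3 and then Lemma 4. By (6), adjacent vertices have $c\ge\kappa rw$.

For distinct vertices on the same side at distance at most $\Lambda$, (7) shows that $X_uX_{u'}$ is a submartingale, so $c\le r^2w+2/n^2$. At larger distances, $c\le\kappa^\Lambda$. In both cases,

$$c\le c_*:=\max(r^2w+2/n^2,\ \kappa^\Lambda).$$

To each vertex of $K_{Q,Q}$, assign the uniform distribution over the lotteries in its fibre. The edges of $G$ match each low fibre perfectly with each high fibre. So (3) gives $c\ge\kappa rw$ across sides and $c\le c_*$ within a side.

Next, make a separated copy of this family for each side-preserving permutation $\theta$ of the $2Q$ vertices. The new lottery for vertex $i$ draws $\theta$ uniformly and continues as member $\theta(i)$ of copy $\theta$. By (3), each covariance is replaced by its average over permutations. Both bounds persist, and all low–high covariances become equal.

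By (2), the low–high distance is at most $1-2\alpha(1-\alpha)-2\kappa rw$, and the distances within a side are at least $2\alpha(1-\alpha)-2c_*$. Take $n$ large, then $q$ large, $\kappa$ near 1, and finally $\Lambda$ large. The two bounds approach

$$1-2\alpha\qquad\text{and}\qquad 2r(1-2\alpha).$$

The second is larger precisely because $\alpha>1/3$. None of these choices depends on $Q$. □

The depth in Lemma 5 grows quickly with $Q$. We use that lemma only for a constant $Q$, and spend the gap between $D_0$ and $D_1$ on enlarging the family.

**Lemma 6:** For every $N\ge2$, there are $N$ low and $N$ high lotteries, of a common depth at most $\log^*N+C_\alpha$, whose pairwise distances are all equal.

**Proof:** Choose a power of two $s_0\ge8$ with $(1-4/s_0)D_1\ge D_0$, and apply Lemma 5 with $Q=s_0^4$. From now on we only form distributions over lotteries from a single side. This preserves the means and keeps every low–high distance equal to $D$. So we can treat the two sides separately and in the same way.

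*Growth.* Arrange $s^4$ lotteries as the plane over the field with $s^2$ elements. Take the uniform distributions on the graphs of polynomials of degree less than $2s$, as in the designs of Nisan and Wigderson (1994). There are $(s^s)^4$ of them, at mutual total variation distance at least $1-2/s$. So the minimum distance is multiplied by at least $1-2/s$.

Iterate with $s_{j+1}=s_j^{s_j}$. Since $\sum_j2/s_j\le4/s_0$, after $j$ rounds we have at least $\mathrm{tow}(j)$ lotteries at mutual distance at least $D_0$.

*Near equality.* Cover $[D_0,1]$ by $J=O_\alpha(N)$ intervals of the form $[d,d/(1-1/N)]$ with $d\ge D_0$, taking $J\ge2$. By Ramsey's theorem, any $J^{JN^2}$ of our lotteries include $N^2$ whose mutual distances lie in one such interval. Reaching this many takes $\log^*N+O_\alpha(1)$ rounds.

*Exact equality.* Among these $N^2$ lotteries, choose distinct $y_i$ for $i\le N$ and $y_{ij}$ for unordered pairs $\{i,j\}$. For parameters $t_{ij}=t_{ji}\in[0,1/N]$, put

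$$p_i=\Big(1-\sum_{j\ne i}t_{ij}\Big)\delta_{y_i}+\sum_{j\ne i}t_{ij}\delta_{y_{ij}}.$$

The total variation distance between $p_i$ and $p_j$ is $1-t_{ij}$. Thus $\rho(p_i,p_j)-d$ is continuous in the parameters, nonnegative when $t_{ij}=0$, and nonpositive when $t_{ij}=1/N$.

The Poincaré–Miranda theorem says that a continuous map from a box in $\mathbb R^h$ to $\mathbb R^h$ has a zero if each component has opposite weak signs on the corresponding pair of faces. So some parameters make all these distances equal to $d\ge D$. Finally, replace each measure $p_i$ by $(D/d)p_i+(1-D/d)p_1$. This scales the distances to exactly $D$. □

### From lotteries to Markov chains

**Theorem 3:** For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all $k$ and $\gamma$,

$$e_k^{\rm chain}(\gamma)\ge(\tfrac16-\epsilon)\,\gamma^{\log^*k+C_\epsilon}.$$

This holds even for rules that are also given the rewards and the directed graph of possible transitions. Conversely, $e_k^{\rm chain}(\gamma)\le\gamma^{\log^*k-5}$ for $\gamma\ge1/2$.

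**Proof:** Fix a small $\varepsilon>0$ and a rational $\alpha\in(1/3,1/3+\varepsilon)$. Put $H=1/(1-\gamma)$, $N=\lceil k/\varepsilon\rceil$ and $T=\lceil H\ln(1/\varepsilon)\rceil$. Lemma 6 supplies lotteries of a common depth $L\le\log^*(NT+1)+C_\alpha$, all at mutual distance $D$. Among them choose a spare lottery $y_0$, low lotteries $y^-_{i,j}$ and high lotteries $y^+_{i,j}$, for $i\le N$ and $L\le j<L+T$.

*A chain of lotteries.* A state is a sequence $s=(s_0,s_1,\dots)$ in which $s_j$ is a lottery of depth $j$. Its reward is $s_0$. The next state has independent coordinates $s'_j\sim s_{j+1}$. Transport between product measures is additive for an additive cost, so (1) and the Bellman equation are solved by

$$M(s,t)=(1-\gamma)\sum_j\gamma^j\rho(s_j,t_j),\qquad v(s)=(1-\gamma)\sum_j\gamma^jm(s_j).\tag8$$

We define $2N$ *sources* $s^{i,\pm}$. After delaying to depth $j$, coordinate $j$ of $s^{i,\pm}$ is

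- the bit 0, if $j<L$;
- the lottery $y^\pm_{i,j}$, if $L\le j<L+T$;
- the spare $y_0$, if $j\ge L+T$.

Let $B$ be the set of states reachable from the sources in one or more steps. It is finite, because all sufficiently late coordinates are delayed copies of $y_0$ and the others take finitely many values. By (8), the sources are at a common mutual distance $D'$.

All sources are also at the same distance from any given $b\in B$. To see this, note that they differ only at coordinates $L\le j<L+T$. If $b$ was reached in $\ell\ge1$ steps, then at such a coordinate it holds a delayed copy of $y_0$ or of some $y^\pm_{i',j+\ell}$. That lottery is at distance $D$ from every $y^\pm_{i,j}$.

*Hiding the signs.* Add $N$ groups of $K$ *entry* states with reward 0. Given $\sigma\in\{\pm1\}^N$, an entry in group $i$ moves to $s^{i,\sigma_i}$ with probability $1-\varepsilon$. Otherwise it moves to a uniformly random source. The rewards and the transition graph do not depend on $\sigma$. Neither does $M$:

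- The non-entry states form a closed set whose transitions do not involve $\sigma$.
- Two entries are at distance 0 within a group, and $\gamma(1-\varepsilon)D'$ across groups.
- An entry moves to a source, while a non-entry moves into $B$. The transport cost between them is the same for every distribution over sources.

By (8), the values have the form required in Lemma 2, with

$$\eta=(1-\varepsilon)(\tfrac12-\alpha)(1-\gamma^T)\gamma^{L+1}.$$

Letting $K\to\infty$ gives $e_k^{\rm chain}(\gamma)\ge(\frac16-O(\varepsilon))\gamma^{L+1}$.

We have $L\le\log^*k+\log^*H+O_\varepsilon(1)$. Moreover, $\gamma^{\log^*H}\to1$ as $\gamma\to1$. So either $\gamma^{\log^*H}\ge1-\varepsilon$, or $\log^*H$ is bounded in terms of $\varepsilon$. This proves the lower bound.

*The upper bound.* We construct partitions with $n_j$ cells of diameter at most $d_j$, starting from $n_0=d_0=1$. Let $\delta_j=4^{-j-1}$. For the next partition, bin each state's reward at width $\delta_j$, and bin its probability of entering each current cell at width $\delta_j/n_j$. Two states with the same bins can be coupled to enter the same cell except with probability $\delta_j$. So we may take

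$$d_{j+1}=\gamma d_j+\delta_j,\qquad n_{j+1}\le4^{j+1}(4^{j+1}n_j)^{n_j}.$$

For $\gamma\ge1/2$, this gives $d_j\le2\gamma^j$. Set $b_0=8$ and $b_{j+1}=b_j^{3b_j}$. By induction, $\max(n_j,4^{j+1})\le b_j$. Also $b_{j+1}^3\le2^{b_j^3}$, so $n_j\le\mathrm{tow}(j+4)$.

Consider the rule that finds, from $M$, a partition into at most $k$ cells of least maximum diameter, and returns their indicators. By the Lipschitz property, its error is at most half that diameter. Take $j=\log^*k-5$. If this is negative, the bound is trivial. □

**Corollary 1:** For every $k$,

$$\tfrac16\le\sup_\gamma e_k^{\rm chain}(\gamma)\le\tfrac16+\tfrac2{3\sqrt k},\qquad \tfrac13\le\sup_\gamma e_k^{\rm MDP}(\gamma)\le\tfrac13+\tfrac1{2\sqrt k}.$$

For Markov chains, $O(\epsilon^{-2})$ features guarantee error $1/6+\epsilon$ at every discount. For any fixed error in $(0,1/6)$, the least sufficient $k$ satisfies $\log^*k=\Theta(1/(1-\gamma))$ as $\gamma\to1$.

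**Proof:** The upper bounds are Theorem 1. The lower bounds follow from Theorems 2 and 3 as $\gamma\to1$. For the last claim, solve the two inequalities of Theorem 3 for $\log^*k$. □

## Conclusion and future work

With a number of features independent of the state space and the horizon, the bisimulation metric determines values to within one sixth of their range in policy evaluation, and one third in control. Spectral features attain both constants in the limit. The lower bounds apply to every kernel, bandwidth, clustering method or embedding computed from the metric, and Theorem 3 applies even when such features are combined with those of the transition graph.

These are worst-case statements. For example, if there is an absorbing state with zero reward, then $v$ is simply its column of $M$. Our hard chains also put most of their weight on transient states, and we do not know the threshold for irreducible chains weighted by their stationary distribution. The MDPs in Theorem 2 use logarithmically many actions, which leaves the threshold for a fixed number of actions between 1/6 and 1/3. Finally, we have not determined whether the original exponential similarity and normalized Laplacian attain the same constants as Algorithm 1.
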